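\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}

\title{Generalized SGD with Momentum for Smooth Convex Optimization:\\ Near-Optimal Constants and an Unavoidable Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Yurtsever proved that their generalized stochastic gradient descent with momentum (G-SGDM) attains the rate $O(LD^2/t^2+\sigma D/\sqrt t)$ on smooth convex problems. We give explicit parameters for which the error after $t$ steps is at most $LD^2/t^2+1.004\,\sigma D/\sqrt t$, at every noise level. No algorithm can bring either coefficient below $1$. We also show that no algorithm guarantees $CLD^2/t^2+\sigma D/\sqrt t$, however large the constant $C$ is. More precisely, for large $t$ and $0<\sigma\le LDt^{-5/6}$, the dimension-free minimax error over all randomized algorithms is
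\[
\frac{\sigma D}{\sqrt t}+\Theta\Big(\frac{LD^2}{t^2}\log\Big(2+\frac{\sigma t^{3/2}}{LD}\Big)\Big),
\]
and G-SGDM attains it. For constant momentum $\beta$, the same analysis enlarges their step size range by a factor of up to $(1+\beta)/(1-\beta)$ and reduces their noise term.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ is convex and $L$-smooth and has a minimizer within distance $D$ of the starting point. The function is accessed through $t$ unbiased gradient estimates of variance at most $\sigma^2$. The usual example is an expected loss, with gradients computed on fresh samples.

With exact gradients, the best possible error is known exactly. Nesterov's method \cite{nesterov83} guarantees about $2LD^2/t^2$. The optimized gradient method (OGM), found numerically by Drori and Teboulle \cite{dt14} and analyzed by Kim and Fessler \cite{kf16}, guarantees about $LD^2/t^2$. Drori \cite{drori17} proved a matching lower bound.

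With stochastic gradients, the optimal order $LD^2/t^2+\sigma D/\sqrt t$ was attained by Lan \cite{lan12}. See \cite{gl12,cdo18} for related methods and \cite{ny83,abrw12} for lower bounds up to constant factors. Sharper results are available without acceleration. For instance, the primal averaging scheme of Taylor and Bach \cite[Theorem 7]{tb19} with step size $s\le1/L$ has error at most $D^2/(2st)+s\sigma^2/2$. This gives $\sigma D/\sqrt t$ when $\sigma\ge LD/\sqrt t$, but only $O(1/t)$ when the noise is small. Grimmer and Shen \cite{gs26} recently determined the exact worst case of the last iterate of SGD with short steps.

Wang and Yurtsever \cite{wy26} introduced G-SGDM, which contains the heavy-ball, Nesterov and quasi-hyperbolic momentum methods. For convex problems they proved ergodic bounds with constant parameters (their Theorems 1 and 2) and an accelerated bound with time-varying parameters (their Theorem 3 and Corollary 1). After its free constant is optimized, the accelerated bound reads
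\begin{equation}\label{eq:wy}
\frac{2(f(x_1)-f^*+LD^2)}{t(t+1)}+2\sqrt{\frac{11}{3}}\,\frac{\sigma D}{\sqrt t}.
\end{equation}
The order of \eqref{eq:wy} cannot be improved. What remains is to decide whether one method can have the best constant in both terms, and how the two terms interact. The relevant quantity is their ratio
\begin{equation}\label{eq:rho}
\rho:=\frac{\sigma D/\sqrt t}{LD^2/t^2}=\frac{\sigma t^{3/2}}{LD}.
\end{equation}
Moderate values of $\rho$ arise when mini-batches are made large in order to save sequential steps. We prove the following results, where $\log_+u:=\max\{\log u,0\}$.
\begin{itemize}
\item[1).] With explicit time-varying parameters, the last iterate of G-SGDM satisfies, for all $t$ and $\sigma$,
\begin{equation}\label{eq:main}
\E[f(x_{t+1})]-f^*\le\frac{\sigma D}{\sqrt t}+\frac{LD^2}{t^2}\Big(1+\frac18\log_+\frac{\rho}{12}\Big)\le\frac{LD^2}{t^2}+1.004\,\frac{\sigma D}{\sqrt t}
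\end{equation}
(Theorem \ref{thm:vary}). We know of no earlier bound that combines the constant of OGM with a noise term of optimal order.
\item[2).] For $1\le\rho\le t^{2/3}$, every randomized algorithm has dimension-free worst-case error at least
\[
\frac{\sigma D}{\sqrt t}+\frac{LD^2}{t^2}\Big(\frac1{16}\log\rho-O(1)\Big)
\]
(Theorem \ref{thm:lower}). Thus the logarithm in \eqref{eq:main} is necessary, and its coefficient is optimal within a factor of two. Together with a lower bound for bounded $\rho$, this determines the order of the second term of the minimax error (Corollary \ref{cor:minimax}).
\item[3).] With constant parameters, we obtain one bound that strengthens both ergodic theorems of \cite{wy26} and holds for larger step sizes (Theorem \ref{thm:const}).
\end{itemize}

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:method} recalls G-SGDM and proves the estimate behind all our upper bounds, which follow in Section \ref{sec:upper}. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:concl} states what remains open.

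\section{Preliminary}\label{sec:prelim}
Norms are Euclidean and logarithms are natural. We write $g_k$ for the gradient estimate at $x_k$, and $\E_k$ for the expectation conditional on everything before $g_k$ is drawn. The initial point $x_1$ and all parameters of G-SGDM are deterministic.

\begin{assumption}\label{ass}
The function $f$ is convex and $\nabla f$ is $L$-Lipschitz. There is a minimizer $x^*$ with $\|x_1-x^*\|\le D$, and $f^*:=f(x^*)$. For every $k$, we have $\E_k[g_k]=\nabla f(x_k)$ and $\E_k\|g_k-\nabla f(x_k)\|^2\le\sigma^2$.
\end{assumption}

This is the convex setting of \cite{wy26}. We abbreviate
\[
G_k:=\nabla f(x_k),\qquad \epsilon_k:=g_k-G_k,\qquad \Delta_k:=\E[f(x_k)]-f^*.
\]
We use the standard inequality \cite[Theorem 2.1.5]{nesterov04}
\begin{equation}\label{eq:coco}
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.
\end{equation}

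For the lower bounds, an \emph{oracle} is a map $g(x;\xi)$, evaluated with i.i.d.\ samples $\xi$, that has mean $\nabla f(x)$ and variance at most $\sigma^2$ at every $x$. An \emph{algorithm} makes $t$ adaptive, possibly randomized queries anywhere in $\R^d$ and then returns any point $x_{t+1}$. The minimax error is
\[
\Risk_t(L,D,\sigma):=\sup_{d}\ \inf_{\text{algorithms}}\ \sup_{f,\,g}\ \big(\E[f(x_{t+1})]-f^*\big),
\]
where $f$ ranges over convex $L$-smooth functions with a minimizer of norm at most $D$. Rescaling $x$ and $f$ shows that
\[
\Risk_t(L,D,\sigma)=\frac{LD^2}{t^2}\,\Psi_t(\rho)
\]
for a function $\Psi_t$ of $\rho$ alone. This function is nondecreasing, since a larger $\sigma$ admits more oracles.

\section{Generalized SGDM Method}\label{sec:method}
Starting from $x_1$ and $m_0=0$, the method of \cite{wy26} is
\begin{equation}\label{alg}\tag{G-SGDM}
m_k=\beta_km_{k-1}+(1-\beta_k)g_k,\qquad x_{k+1}=x_k-\gamma_kg_k-\eta_km_k,
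\end{equation}
with $\beta_k\in[0,1)$, $\gamma_k\ge0$ and $\eta_k\in\R$. Given weights $a_k\ge0$, define
\[
y_{k+1}:=x_k-\gamma_kg_k,\qquad z_1:=x_1,\qquad z_{k+1}:=z_k-a_kg_k.
\]
We work with parameters for which there are numbers $B_k\ge0$ such that
\begin{equation}\label{eq:couple}
a_{k+1}(z_{k+1}-x_{k+1})=B_k(x_{k+1}-y_{k+1}).
\end{equation}
This is the familiar three-sequence form of acceleration; see \cite{lan12} and \cite[Lemmas 1 and 2]{wy26}. We need two instances of it.

\begin{proposition}\label{prop}
\begin{itemize}
\item[(i).] For constant parameters with $\gamma+\eta>0$, identity \eqref{eq:couple} holds with $a_k=\gamma+\eta$ and $B_k=\beta(\gamma+\eta)/(1-\beta)$.
\item[(ii).] Let $a_k>\gamma_k\ge0$ for $k\le t$, let $a_{t+1}\ge0$, and put $A_k:=\sum_{i=1}^ka_i$. With $A_0=S_0=0$, define for $k\le t$
\begin{equation}\label{eq:params}
S_k:=\frac{A_{k-1}}{A_k}S_{k-1}+a_k-\gamma_k,\qquad \beta_k:=1-\frac{a_k-\gamma_k}{S_k},\qquad \eta_k:=\frac{a_{k+1}}{A_{k+1}}S_k.
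\end{equation}
Then $\beta_k\in[0,1)$, and \eqref{eq:couple} holds for $k\le t$ with $B_k=A_k$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop}]
In both cases $x_{k+1}-y_{k+1}=-\eta_km_k$.

For (i), the sequence $x_k-\frac{\beta\eta}{1-\beta}m_{k-1}$ starts at $x_1$ and has increments
\[
-\gamma g_k-\frac{\eta}{1-\beta}(m_k-\beta m_{k-1})=-(\gamma+\eta)g_k.
\]
It therefore equals $z_k$, and \eqref{eq:couple} follows.

For (ii), we have $S_k\ge a_k-\gamma_k>0$, so $\beta_k\in[0,1)$. Suppose that $x_k-z_k=\frac{A_{k-1}}{A_k}S_{k-1}m_{k-1}$, as is true for $k=1$. Then
\[
y_{k+1}-z_{k+1}=x_k-z_k+(a_k-\gamma_k)g_k=S_km_k.
\]
Hence $x_{k+1}-z_{k+1}=(S_k-\eta_k)m_k=\frac{A_k}{A_{k+1}}S_km_k$. This continues the induction and gives \eqref{eq:couple}.
\end{proof}

The noise $\epsilon_k$ is correlated with the next gradient $G_{k+1}$. The following lemma controls this correlation in two ways, one suited to small $\gamma_k$ and one to $\gamma_k$ near $1/L$. Let
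\begin{equation}\label{eq:nu}
h_k:=\gamma_k+(1-\beta_k)\eta_k,\qquad \nu_k:=\min\Big\{\frac{L\gamma_k^2}{2(1-L\gamma_k)},\ L\gamma_k|h_k|\Big\},
\end{equation}
where the first entry is $+\infty$ if $\gamma_k=1/L$.

\begin{lemma}\label{lem:Q}
Under Assumption \ref{ass}, if $0\le\gamma_k\le1/L$, then
\[
Q_k:=\E\Big[\frac1{2L}\|G_{k+1}-G_k\|^2+\gamma_k\langle G_{k+1},g_k\rangle\Big]\ge\frac{\gamma_k}2\big(\E\|G_k\|^2+\E\|G_{k+1}\|^2\big)-\nu_k\sigma^2.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:Q}]
Expanding the square gives
\[
Q_k-\frac{\gamma_k}2\big(\E\|G_k\|^2+\E\|G_{k+1}\|^2\big)=\frac{1-L\gamma_k}{2L}\E\|G_{k+1}-G_k\|^2+\gamma_k\E\langle G_{k+1},\epsilon_k\rangle.
\]
Since $\E\langle G_{k+1},\epsilon_k\rangle=\E\langle G_{k+1}-G_k,\epsilon_k\rangle$, Young's inequality bounds the right side below by $-\frac{L\gamma_k^2}{2(1-L\gamma_k)}\sigma^2$.

For the other bound, write $x_{k+1}=\hat x-h_k\epsilon_k$ with $\hat x:=\E_k[x_{k+1}]$. Then
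\[
\E\langle G_{k+1},\epsilon_k\rangle=\E\langle\nabla f(\hat x-h_k\epsilon_k)-\nabla f(\hat x),\epsilon_k\rangle\ge-L|h_k|\sigma^2.\qedhere
\]
\end{proof}

We now sum these inequalities. As in the analysis of OGM \cite{kf16,ppr23}, we measure the objective at the query points and keep the gradient terms in \eqref{eq:coco}.

\begin{lemma}\label{lem:master}
Let Assumption \ref{ass} hold and let $N\ge1$. Suppose that \eqref{eq:couple} holds and $0\le\gamma_k\le1/L$ for $1\le k<N$. Set $B_0=B_N=0$ and
\[
c_k:=a_k^2-\frac{a_k}L-B_{k-1}\gamma_{k-1}-B_k\gamma_k.
\]
Then
\[
\sum_{k=1}^N(a_k+B_{k-1}-B_k)\Delta_k\le\frac{D^2}2+\sigma^2\sum_{k=1}^N\Big(\frac{a_k^2}2+B_k\nu_k\Big)+\frac12\sum_{k=1}^Nc_k\,\E\|G_k\|^2.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:master}]
Since $z_k$ is determined before $g_k$ is drawn,
\[
\frac12\E\|z_{k+1}-x^*\|^2\le\frac12\E\|z_k-x^*\|^2-a_k\E\langle G_k,z_k-x^*\rangle+\frac{a_k^2}2\big(\E\|G_k\|^2+\sigma^2\big).
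\]
By \eqref{eq:couple},
\[
a_k(z_k-x^*)=a_k(x_k-x^*)+B_{k-1}(x_k-x_{k-1}+\gamma_{k-1}g_{k-1}),
\]
where the second term is absent for $k=1$. Applying \eqref{eq:coco} with $x=x_k$ and $y\in\{x^*,x_{k-1}\}$ gives
\[
a_k\E\langle G_k,z_k-x^*\rangle\ge a_k\Big(\Delta_k+\frac{\E\|G_k\|^2}{2L}\Big)+B_{k-1}(\Delta_k-\Delta_{k-1}+Q_{k-1}).
\]
Insert Lemma \ref{lem:Q} and sum over $k=1,\dots,N$.
\end{proof}

\section{Convergence for Convex Problems}\label{sec:upper}
\subsection{Convergence Results with Constant Parameters}
We first treat the average $\bar x_t:=\frac1t\sum_{k=1}^tx_k$.

\begin{theorem}\label{thm:const}
Let Assumption \ref{ass} hold, and run \eqref{alg} with constant parameters satisfying
\[
\beta\in[0,1),\qquad 0\le\gamma\le\frac1L,\qquad 0<s:=\gamma+\eta\le\frac1L+\frac{2\beta\gamma}{1-\beta}.
\]
Let $\nu$ be given by \eqref{eq:nu}. Then for every $t\ge1$,
\[
\E[f(\bar x_t)]-f^*\le\frac{D^2}{2st}+\frac{\beta\Delta_1}{(1-\beta)t}+\Big(\frac s2+\frac{\beta\nu}{1-\beta}\Big)\sigma^2+\Big(s-\frac1L-\frac{\beta\gamma}{1-\beta}\Big)\frac{\|G_1\|^2}{2t}.
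\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:const}]
Apply Lemma \ref{lem:master} with $N=t$ and the weights of Proposition \ref{prop}(i). Put $B:=\beta s/(1-\beta)$. The left side of the lemma is $s\sum_{k\le t}\Delta_k+B\Delta_t-B\Delta_1$. The step size condition says that $s^2-s/L-2B\gamma\le0$. Hence, including when $t=1$,
\[
\sum_{k=1}^tc_k\E\|G_k\|^2\le\Big(s^2-\frac sL-B\gamma\Big)\|G_1\|^2+B\gamma\,\E\|G_t\|^2.
\]
By \eqref{eq:coco} and $\gamma\le1/L$, we have $\frac12B\gamma\E\|G_t\|^2\le B\Delta_t$. Cancel this term, divide by $st$, and apply Jensen's inequality.
\end{proof}

\begin{remark}
Theorem 1 of \cite{wy26} requires $s\le1/L$ and has $3\gamma/2$ in place of $\nu$. In that range our last term is nonpositive, and $0<h_k=\beta\gamma+(1-\beta)s\le1/L$ gives $\nu\le\gamma$. Moreover, $\nu\le L\gamma^2$ whenever $\gamma\le1/(2L)$. Their Theorem 2 requires $\sigma=0$ and $s\le1/L+\beta\gamma/(1-\beta)$, and there our last term is again nonpositive. So Theorem \ref{thm:const} implies both results. For stochastic Nesterov momentum, where $s=\gamma/(1-\beta)$, it admits every $0<\gamma\le1/L$ instead of $\gamma\le(1-\beta)/L$.
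\end{remark}

\subsection{Near-Optimal Constants with Time-varying Parameters}
We use weights that first grow as in OGM and then level off. For $\kappa\ge0$ and $1\le k\le t$, let
\begin{equation}\label{eq:schedule}
A_k:=\frac{k^2}{2L(1+\kappa k)},\qquad a_k:=A_k-A_{k-1},\qquad \gamma_k:=\frac{a_k^2}{2A_k},
\end{equation}
with $A_0=0$ and $a_{t+1}=0$. Then $0<\gamma_k\le a_k/2$, so \eqref{eq:params} defines valid parameters $\beta_k$ and $\eta_k$.

\begin{theorem}\label{thm:vary}
Let Assumption \ref{ass} hold, let $t\ge1$, and let $\rho$ be given by \eqref{eq:rho}. Run \eqref{alg} with \eqref{eq:schedule} and \eqref{eq:params}.
\begin{itemize}
\item[(i).] If $\kappa=\rho/(2t)$, then
\[
\E[f(x_{t+1})]-f^*\le\frac{\sigma D}{\sqrt t}+\frac{LD^2}{t^2}\Big(1+\frac18\log_+\frac\rho{12}\Big)\le\frac{LD^2}{t^2}+1.004\,\frac{\sigma D}{\sqrt t}.
\]
\item[(ii).] If $\kappa=0$, then $\E[f(x_{t+1})]-f^*\le\frac{LD^2}{t^2}\big(1+\frac43\rho^2\big)$.
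\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:vary}]
By scaling we may take $L=1$. Let $v(u):=1/(1+\kappa u)$, $v_k:=v(k)$ and $A(u):=u^2v(u)/2$. For $u\ge0$,
\[
A'(u)=\frac u2\,v(u)(1+v(u)),\qquad A''(u)=v(u)^3\in(0,1].
\]
With $a_0:=0$, it follows that $0\le a_k-a_{k-1}\le1$ and $a_k\le A'(k)$ for $k\le t$. In particular,
\begin{equation}\label{eq:gammabound}
\gamma_k\le\frac{v_k(1+v_k)^2}4\le1.
\end{equation}
Apply Lemma \ref{lem:master} with $N=t+1$ and $B_k=A_k$ for $k\le t$. Since $A_k\gamma_k=a_k^2/2$, we have
\[
c_k=\tfrac12(a_k-a_{k-1})(a_k+a_{k-1})-a_k\le0\quad(k\le t),\qquad c_{t+1}=-a_t^2/2\le0.
\]
Only $\Delta_{t+1}$ remains on the left side of the lemma, so
\begin{equation}\label{eq:basic}
A_t\Delta_{t+1}\le\frac{D^2}2+\sigma^2\sum_{k=1}^t\Big(\frac{a_k^2}2+A_k\nu_k\Big).
\end{equation}

We begin with (ii). Here $a_k=k-\frac12$ for $k\le t$, and
\[
0<h_k=\gamma_k+\frac{a_{k+1}(a_k-\gamma_k)}{A_{k+1}}\le3.
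\]
The second entry of \eqref{eq:nu} gives $A_k\nu_k\le3a_k^2/2$. Since $\sum_{k\le t}a_k^2\le t^3/3$ and $A_t=t^2/2$, inequality \eqref{eq:basic} yields $\Delta_{t+1}\le D^2/t^2+4\sigma^2t/3$. This is (ii). It also proves (i) when $\sigma=0$.

Now let $\sigma>0$ and $\kappa=\rho/(2t)$. Put
\[
\bar a:=\frac1{2\kappa}=\frac D{\sigma\sqrt t},\qquad p_k:=v_{k-1}v_k=\frac{v_{k-1}-v_k}\kappa.
\]
From $A(u)=\bar a\,(u+(v(u)-1)/\kappa)$ we get $a_k=\bar a(1-p_k)$. Since $D^2=\sigma^2\bar a^2t$,
\[
\frac{D^2}2+\frac{\sigma^2}2\sum_{k=1}^ta_k^2=\frac{\sigma^2}2\sum_{k=1}^t\big(2\bar aa_k+(\bar a-a_k)^2\big)=\frac{\sigma D}{\sqrt t}A_t+\frac{D^2}{2t}\sum_{k=1}^tp_k^2.
\]
The first entry of \eqref{eq:nu} gives $A_k\nu_k\le a_k^2\gamma_k/(4(1-\gamma_k))$. Dividing \eqref{eq:basic} by $A_t=t^2v_t/2$, we obtain
\begin{equation}\label{eq:W}
\Delta_{t+1}\le\frac{\sigma D}{\sqrt t}+\frac{D^2}{t^2}W,\qquad W:=\frac1{tv_t}\sum_{k=1}^t\Big[p_k^2+\frac{(1-p_k)^2\gamma_k}{2(1-\gamma_k)}\Big].
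\end{equation}

To bound a summand, drop the index $k$ and note that $v^2\le p\le v<1$. We use \eqref{eq:gammabound} and the identities
\begin{align*}
4-v(1+v)^2&=(1-v)(4+3v+v^2),\\
(1+3v)(4+3v+v^2)-4(1+v)^3&=v(1-v)(3+v).
\end{align*}
They give
\[
\frac{(1-p)\gamma}{2(1-\gamma)}\le\frac{v(1+v)^3}{2(4+3v+v^2)}\le\frac{v+3v^2}8\le\frac{v+3p}8.
\]
The summand is therefore at most
\[
p^2+\frac{(1-p)(v+3p)}8\le\frac{p^2}2+\frac{3p}8+\frac v8.
\]

Let $\ell:=\log(1/v_t)=\log(1+\rho/2)$. Telescoping, the inequality $3p_k\le v_{k-1}^2+v_{k-1}v_k+v_k^2$, and comparison with an integral give, respectively,
\[
\kappa\sum_{k=1}^tp_k=1-v_t=\kappa tv_t,\qquad \kappa\sum_{k=1}^tp_k^2\le\frac{1-v_t^3}3,\qquad \kappa\sum_{k=1}^tv_k\le\ell.
\]
Also $\ell\le2\sinh(\ell/2)=(1-v_t)/\sqrt{v_t}$, so $\ell/(1-v_t)\le\ell+\sqrt{v_t}$. Hence
\[
W\le\frac{1+v_t+v_t^2}6+\frac38+\frac\ell{8(1-v_t)}\le\frac{13+11e^{-\ell/2}+3\ell}{24}.
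\]
The right side is convex in $\ell$, equals $1$ at $\ell=0$, is below $1$ at $\ell=2$, and has slope at most $1/8$. Thus $W\le1+\frac18\max\{\ell-2,0\}$. Since $\ell\le\log7+\log_+(\rho/12)$ and $\log7<2$, the first inequality in (i) follows from \eqref{eq:W}. The second follows from $\log_+u\le u/e$ and $1/(96e)<0.004$.
\end{proof}

\begin{remark}
Compared with \eqref{eq:wy}, part (i) removes the term $f(x_1)-f^*$, halves the leading coefficient of $LD^2/t^2$, and lowers the noise coefficient from about $3.83$ to $1.004$. Both tunings use $t$, $L$, $D$ and $\sigma$. The schedule in \cite{wy26} keeps $\gamma_k$ constant. For $\kappa>0$, ours eventually decreases $\gamma_k$ like $1/k$, while $a_k$ approaches the classical SGD step size $D/(\sigma\sqrt t)$.
\end{remark}

\section{Lower Bounds for Convex Problems}\label{sec:lower}
Our hard function is a smoothed maximum of affine pieces with orthogonal slopes, in the tradition of \cite{ny83}. The spacing of its levels is that of Drori \cite{drori17}, and its directions are hidden by a random rotation as in \cite{ws16}.

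We use two oracles. The first withholds a new direction at random, which is the probabilistic zero-chain idea of Arjevani et al.\ \cite{acdfsw23}. For the second, we split each level into several pieces and reveal at most one piece per query. This removes the fluctuations of the waiting times, which would otherwise exceed the second-order term when $\rho$ is large.

\begin{lemma}\label{lem:hard}
Let $\sigma>0$ and $b_1>\dots>b_{n+1}>0$. Put $r_j:=\sqrt{b_j-b_{j+1}}$ and $\mu_j:=1+\sigma^2/r_j^2$, and assume that $\sum_{j=1}^nb_j^2/r_j^2\le D^2$.
\begin{itemize}
\item[(i).] If $\tau_1,\dots,\tau_n$ are independent geometric variables on $\{1,2,\dots\}$ with means $\mu_j$, then
\[
\Risk_t(1,D,\sigma)\ge b_{n+1}\Pr(\tau_1+\dots+\tau_n>t).
\]
\item[(ii).] If $m,n_1,\dots,n_n$ are positive integers with $n_j\le\mu_j$ and $\sum_jn_j\ge t+m$, then
\[
\Risk_t(1,D,\sigma)\ge b_{n+1}-\frac{\sigma^2}{2m}.
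\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:hard}]
Let $\I$ be a disjoint union of blocks $\I_j$ of sizes $n_j$, and let $N:=|\I|$. In case (i), take $n_j=1$ and $\I_j=\{j\}$. For $i\in\I_j$, put $\bar b_i:=b_j$ and $q_i:=r_j\sqrt{n_j}$. Then
\begin{equation}\label{eq:q}
q_i^2\le\sigma^2+r_j^2\qquad(i\in\I_j).
\end{equation}

\emph{Step 1: the function.} Fix $K>\max_iq_i$ and $M>0$. The function
\[
\chi(x):=K\big(\sqrt{M^2+\|x\|^2}-\sqrt{M^2+D^2}\big)
\]
is convex, $K$-Lipschitz and $(K/M)$-smooth. Its role is to make distant queries useless. For $w\in\R^{\I}$ and $w_0\in\R$, let
\[
\Phi(w,w_0):=\max_{\lambda\ge0,\ \lambda_0+\sum_{i\in\I}\lambda_i\le1}\Big\{\sum_{i\in\I}\Big(\lambda_i(\bar b_i+q_iw_i)-\frac{q_i^2\lambda_i^2}2\Big)+\lambda_0w_0-\frac{M\lambda_0^2}2\Big\}.
\]
By strong concavity, the maximizer $\lambda(w,w_0)$ is unique and Lipschitz in $(w,w_0)$. For a matrix $U$ with orthonormal columns $u_i\in\R^d$, $i\in\I$, define
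\[
f(x):=\Phi(U^\top x,\chi(x)),\qquad\text{so that}\qquad\nabla f(x)=\sum_{i\in\I}\lambda_iq_iu_i+\lambda_0\nabla\chi(x).
\]
This function is convex and nonnegative. It vanishes at $x^*:=-\sum_i\bar b_iu_i/q_i$, because $\|x^*\|^2=\sum_jb_j^2/r_j^2\le D^2$ and hence $\chi(x^*)\le0$.

Strong concavity also shows that $\Phi(w',w_0')$ exceeds its linearization at $(w,w_0)$ by at most $\frac12\|w'-w\|^2+\frac1{2M}(w_0'-w_0)^2$. Together with the properties of $\chi$ and $0\le\lambda_0\le1$, this shows that $f$ is $L_M$-smooth, where $L_M:=1+(K^2+K)/M$.

The optimality conditions for $\lambda$ give a multiplier $\theta\ge0$ with
\begin{equation}\label{eq:kkt}
q_i^2\lambda_i=(\bar b_i+q_iw_i-\theta)_+,\qquad M\lambda_0=(w_0-\theta)_+.
\end{equation}
In particular $\theta\ge w_0-M$. Choose $R$, independent of $d$ and $U$, such that $\chi(x)-M\ge b_1+\|x\|\max_iq_i$ for $\|x\|>R$. For such $x$ we have $f(x)\ge\chi(x)-M/2\ge b_1$. Moreover, whenever $\|w\|_\infty\le\|x\|$, the maximizer at $(w,\chi(x))$ has $\lambda_0=1$ and all other entries zero.

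\emph{Step 2: the oracle.} Fix $\delta\in(0,1)$. Given $x$, let $S:=\{i:|\langle u_i,x\rangle|\le\delta\}$. Let $\tilde w$ be $U^\top x$ with its entries in $S$ set to zero, and write $\lambda:=\lambda(\tilde w,\chi(x))$. By \eqref{eq:kkt},
\begin{equation}\label{eq:hidden}
q_i^2\lambda_i=(b_j-\theta)_+\qquad(i\in S\cap\I_j).
\end{equation}
Define
\[
\tilde g:=\lambda_0\nabla\chi(x)+\sum_{i\in\I\setminus S}\lambda_iq_iu_i+\sum_{i\in S}\hat\lambda_iq_iu_i,
\]
where $\hat\lambda$ is an unbiased estimate of $(\lambda_i)_{i\in S}$ with at most one nonzero entry. Put $P:=\sum_{i\in S}\lambda_i\le1$. If $P=0$, take $\hat\lambda=0$. Otherwise choose it as follows.

In case (i), let $j:=\min S$. From $\lambda_j\le1$ and \eqref{eq:hidden} we get $\theta\ge b_j-r_j^2=b_{j+1}$, so all other weights in $S$ vanish. Set $\hat\lambda_j:=\mu_j\lambda_j\mathbf 1\{\xi\le1/\mu_j\}$, with $\xi$ uniform on $[0,1]$. The variance of $\tilde g$ is $\lambda_j^2r_j^2(\mu_j-1)\le\sigma^2$.

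In case (ii), draw $i\in S$ with probability $\lambda_i/P$ and set $\hat\lambda_i:=P$. The variance of $\tilde g$ is
\[
P\sum_{i\in S}\lambda_iq_i^2-\sum_{i\in S}\lambda_i^2q_i^2.
\]
Let $Y_j:=\sum_{i\in S\cap\I_j}\lambda_i$, let $J$ be the largest index with $Y_J>0$, and put $y:=b_J-\theta>0$. Equation \eqref{eq:hidden} gives $Y_Jr_J^2\le y$, and $b_j-\theta\ge r_j^2+y$ for $j<J$. Hence
\[
\sum_{i\in S}\lambda_i^2q_i^2=\sum_{j\le J}Y_j(b_j-\theta)\ge Py+\sum_{j<J}Y_jr_j^2\ge P\sum_{j\le J}Y_jr_j^2.
\]
By \eqref{eq:q}, the variance is at most $P^2\sigma^2\le\sigma^2$.

In both cases the bias $e(x):=\nabla f(x)-\E[\tilde g]$ satisfies $\|e(x)\|\le C_0\delta$, because the maximizer is Lipschitz. Here $C_0$ does not depend on $x$, $U$, $d$ or $\delta$. The oracle returns
\[
g:=\tilde g+\zeta\,e(x)/\delta,
\]
where $\zeta$ is an independent Bernoulli variable of mean $\delta$. It is unbiased and has variance at most $\sigma^2+C_0^2\delta$. Since $\sigma>0$ and $L_M>1$, the pair $(f/L_M,g/L_M)$ is admissible for $\Risk_t(1,D,\sigma)$ when $\delta$ is small.

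\emph{Step 3: hiding the directions.} Draw $U$ uniformly at random. Fix an algorithm, its random seed, and the randomness of the oracle. Define an idealized run with sets $H_k$ of undiscovered indices, starting from $H_0=\I$. The answer to $x_k$ is $\tilde g$, computed with $\langle u_i,x_k\rangle$ replaced by $0$ for all $i\in H_{k-1}$. Then $H_k$ is $H_{k-1}$ with the index having $\hat\lambda_i\ne0$, if any, removed.

This run does not use $u_i$ before $i$ is discovered. So, conditionally on the discovered vectors, $x_k$ is fixed and each $u_i$ with $i\in H_{k-1}$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. Consider the event that every $\zeta$ is zero and that, for all $k\le t+1$,
\begin{equation}\label{eq:good}
\|x_k\|>R\qquad\text{or}\qquad|\langle u_i,x_k\rangle|\le\delta\ \text{ for all }i\in H_{k-1}.
\end{equation}
By Chebyshev's inequality and a union bound, it fails with total probability at most
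\[
t\delta+\frac{(t+1)NR^2}{(d-N)\delta^2}.
\]
On this event the real and idealized runs agree, by induction on $k$. Indeed, if $\|x_k\|>R$, both answers are $\nabla\chi(x_k)$. Otherwise both runs use the same $S$ and $\tilde w$.

\emph{Step 4: the error.} We work on the event of Step 3. If $\|x_{t+1}\|>R$, then $f(x_{t+1})\ge b_1$, so assume the second alternative in \eqref{eq:good} for $k=t+1$.

In case (i), we have $S\supseteq H_{k-1}$ at step $k$ of the idealized run. Hence only $j=\min H_{k-1}$ can be discovered, and only if $\xi_k\le1/\mu_j$. The number of discovered indices is thus at most a counter that moves from $j-1$ to $j$ whenever $\xi_k\le1/\mu_j$. Consequently $\Pr(H_t\ne\emptyset)\ge\Pr(\sum_j\tau_j>t)$. If $j\in H_t$, choosing $\lambda_j=1$ in the definition of $\Phi$ gives
\[
f(x_{t+1})\ge b_j-r_j^2/2-K\delta\ge b_{n+1}-K\delta.
\]

In case (ii), we have $|H_t|\ge m$. Put weight $1/m$ on $m$ indices of $H_t$. By \eqref{eq:q},
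\[
f(x_{t+1})\ge\min_{j\le n}\Big(b_j-\frac{\sigma^2+r_j^2}{2m}\Big)-K\delta\ge b_{n+1}-\frac{\sigma^2}{2m}-K\delta.
\]

Since $f\ge f^*=0$, these estimates bound the expected error averaged over $U$, and hence the error for some fixed $U$. Let $d\to\infty$, then $\delta\to0$, and finally $M\to\infty$.
\end{proof}

It remains to choose the levels $b_j$. We use the first oracle for fixed $\rho$ and the second for large $\rho$.

\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(i).] We have $\liminf_{t\to\infty}\inf_{\rho>0}\Psi_t(\rho)\ge1$. For each fixed $\rho>0$,
\[
\liminf_{t\to\infty}\Psi_t(\rho)\ge\sqrt{1+\rho^2}.
\]
\item[(ii).] There is an absolute constant $C$ such that, for all $t\ge1$ and $1\le\rho\le t^{2/3}$,
\[
\Psi_t(\rho)\ge\rho+\frac1{16}\log\rho-C.
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i). Take $n=t+1$ and $b_j=1/j$ in Lemma \ref{lem:hard}(i), with $D^2=\sum_{j\le t+1}(1+1/j)=t+O(\log t)$. The probability in the lemma equals $1$ for every $\sigma>0$. Thus $\inf_{\rho>0}\Psi_t(\rho)\ge t^2/((t+2)D^2)\to1$.

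Now fix $\rho>0$. For $s>0$, let
\[
I:=\int_0^s\cosh^2u\,du,\qquad T:=\int_0^s\Big(1+\frac12\sinh^2u\Big)du=\frac{s+I}2.
\]
The quantity $T^3/(2I)$ tends to $0$ as $s\to0$ and to $\infty$ as $s\to\infty$. Choose $s$ with $T^3/(2I)=\rho^2$. Fix $\vartheta\in(0,1)$ and put
\[
\omega:=\frac{\vartheta T}t,\qquad n:=\lfloor s/\omega\rfloor,\qquad b_j:=\coth(\omega j),\qquad\sigma^2:=\frac\omega2,\qquad D^2:=\sum_{j=1}^n\frac{b_j^2}{r_j^2}.
\]
We have
\[
r_j^2=\frac{\sinh\omega}{\sinh(\omega j)\sinh(\omega(j+1))},\qquad\frac{\sinh(\omega(j+1))}{\sinh(\omega j)}=1+O(\omega+1/j).
\]
Comparison with Riemann sums gives $\omega^2D^2\to I$ and $\omega\sum_j\mu_j\to T$ as $t\to\infty$. So $\sum_j\tau_j$ has mean $(1+o(1))t/\vartheta$. Its variance is $O(t)$, since the $\mu_j$ are bounded. Hence it exceeds $t$ with probability tending to $1$. Furthermore,
\[
\frac{\sigma^2t^3}{D^2}\to\vartheta^3\rho^2<\rho^2,\qquad\frac{t^2b_{n+1}}{D^2}\to\vartheta^2\psi,\qquad\text{where }\psi:=\frac{T^2\coth s}I.
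\]
Lemma \ref{lem:hard}(i), the monotonicity of $\Psi_t$, and the limit $\vartheta\to1$ give $\liminf_t\Psi_t(\rho)\ge\psi$.

The arithmetic--geometric mean inequality gives $T^2\ge sI$ and $T^3\ge\frac{27}{32}sI^2$. Using also $\sinh s\le se^{s^2/6}$, we conclude that
\[
\psi^2-\rho^2=\frac{sT^3}{2I^2}+\frac{T^4}{I^2\sinh^2s}\ge\frac{27}{64}s^2+e^{-s^2/3}\ge1.
\]

(ii). By enlarging $C$, we may assume that $\rho$ exceeds a suitable absolute constant. All implied constants below are absolute. Take $L=\sigma=1$ and put $Z:=t/\rho$. Then
\[
Z\ge\sqrt\rho,\qquad D^2=\rho Z^3,\qquad t^2/D^2=\rho/Z.
\]
Let $n:=\lfloor\frac Z4\log\rho\rfloor$ and $m:=\lceil\sqrt\rho\rceil$. Define $\bar l_j:=ce^{4j/Z}$, where $c$ is determined by
\[
\sum_{j=1}^n\bar l_j=t+m-n=Z\Big(\rho-\frac14\log\rho+O(1)\Big).
\]
Summing the geometric series shows that $c\to4$ as $\rho\to\infty$, uniformly in $Z\ge\sqrt\rho$. So we may assume $c\ge3$. Round each $\bar l_j$ up or down to an integer $l_j$ in a way that preserves the sum.

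Let $w\in[0,\log\rho]$ be a number to be chosen, and set
\[
b:=Z\Big(1+\frac w\rho\Big),\qquad e_j:=\sum_{i=j}^n\frac1{l_i},\qquad b_j:=b+e_j\quad(1\le j\le n+1).
\]
Then $r_j^2=1/l_j$. The integers $n_j:=l_j+1=\mu_j$ sum to $t+m$.

We check the condition on $D$. For $i\ge j$ we have $1/l_i\le1/(\bar l_i-1)\le(1+2/\bar l_j)/\bar l_i$. Also $1/(1-e^{-4/Z})\le1+Z/4$. Therefore
\[
e_j\le\Big(1+\frac Z4\Big)\frac{1+2/\bar l_j}{\bar l_j}.
\]
Since $l_j\le\bar l_j+1$, $\sum_j1/\bar l_j=O(Z)$ and $n=O(Z^2)$, it follows that
\[
\sum_jl_je_j\le\Big(1+\frac Z4\Big)(n+O(Z))\le\frac{Z^2}{16}\log\rho+O(Z^2),\qquad\sum_jl_je_j^2=O(Z^3).
\]
Hence there is an absolute constant $C_1\ge0$ such that, for all $w\in[0,\log\rho]$,
\[
\sum_j\frac{b_j^2}{r_j^2}=b^2\sum_jl_j+2b\sum_jl_je_j+\sum_jl_je_j^2\le Z^3\Big(\rho+2w-\frac14\log\rho+\frac18\log\rho+C_1\Big).
\]
Choose $w:=\frac1{16}\log\rho-C_1/2$, which is nonnegative for large $\rho$. The right side then equals $D^2$. Lemma \ref{lem:hard}(ii) and $Zm\ge\rho$ give
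\[
\Psi_t(\rho)\ge\frac\rho Z\Big(b-\frac1{2m}\Big)\ge\rho+w-\frac12.\qedhere
\]
\end{proof}

Combining the upper and lower bounds identifies the second term of the minimax error.

\begin{corollary}\label{cor:minimax}
\begin{itemize}
\item[(i).] There are absolute constants $c>0$ and $t_0$ such that, for $t\ge t_0$ and $0<\sigma\le LDt^{-5/6}$,
\[
c\,\frac{LD^2}{t^2}\log(2+\rho)\le\Risk_t(L,D,\sigma)-\frac{\sigma D}{\sqrt t}\le2\,\frac{LD^2}{t^2}\log(2+\rho).
\]
The upper bound is achieved by \eqref{alg}.
\item[(ii).] Let $C^*(\delta)$ be the least constant such that $\Risk_t\le C^*(\delta)LD^2/t^2+(1+\delta)\sigma D/\sqrt t$ for all $t,L,D,\sigma$. Then $C^*(0)=\infty$ and $C^*(\delta)=1$ for $\delta\ge0.004$. For $0<\delta<1$,
\[
\frac1{16}\log\frac1\delta-O(1)\le C^*(\delta)\le1+\frac18\log\frac1\delta.
\]
\end{itemize}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
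(i). The range of $\sigma$ is $0<\rho\le t^{2/3}$, and we must estimate $\Psi_t(\rho)-\rho$. Theorem \ref{thm:vary}(i) gives the upper bound. Theorem \ref{thm:lower}(ii) gives the lower bound for $\rho$ above an absolute constant $\rho_1$. The first claim of Theorem \ref{thm:lower}(i) gives it for $\rho\le1/2$. On $[1/2,\rho_1]$, the function $\sqrt{1+\rho^2}-\rho$ is bounded away from zero. There we apply the second claim on a sufficiently fine finite grid and use the monotonicity of $\Psi_t$.

(ii). By definition, $C^*(\delta)=\sup_{t,\rho}\{\Psi_t(\rho)-(1+\delta)\rho\}$. The lower bound follows from Theorem \ref{thm:lower}(ii) with $\rho=1/\delta$ and $t$ large, and it implies $C^*(0)=\infty$. The upper bound follows from Theorem \ref{thm:vary}(i) and $\log_+(\rho/12)\le\log(1/\delta)+\delta\rho$. Finally, $C^*(\delta)\le1$ for $\delta\ge0.004$ by Theorem \ref{thm:vary}(i). Letting $\rho\to0$ in Theorem \ref{thm:lower}(i) shows that $C^*(\delta)\ge1$ for every $\delta$.
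\end{proof}

\begin{remark}
For fixed $\rho>0$, every limit point of $\Psi_t(\rho)$ as $t\to\infty$ lies between
\[
\sqrt{1+\rho^2}\qquad\text{and}\qquad\min\Big\{1+\frac43\rho^2,\ 1+\rho+\frac18\log_+\frac\rho{12}\Big\}.
\]
The ratio of these two quantities is always below $1.42$, and it tends to $1$ as $\rho\to0$ or $\rho\to\infty$. In particular, weak noise increases the optimal error by a relative amount of order $\rho^2$, whereas an additive bound such as \eqref{eq:wy} charges order $\rho$.
\end{remark}

\section{Conclusion}\label{sec:concl}
One schedule of G-SGDM has the optimal deterministic constant and a noise coefficient within $0.4\%$ of optimal. Making the noise coefficient exactly $1$ costs a logarithmic factor in the accelerated term, and this holds for every algorithm. The same analysis improves the constant-parameter theorems of \cite{wy26}.

We have not determined the exact coefficient of the logarithm, which lies between $1/16$ and $1/8$, or the exact limit of $\Psi_t(\rho)$ for fixed $\rho$. Our lower bounds use high dimension and general unbiased oracles, so additional structure in the sample losses may allow better bounds. The nonconvex results of \cite{wy26} are not addressed here.

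\end{document}
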